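# A Short Convergence Proof for AltHap with Clustered Initialization and Logarithmic Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The AltHap algorithm of Hashemi, Zhu and Vikalo assembles haplotypes by alternating between assigning reads and taking a projected gradient step. Their main theorem bounds its reconstruction error by appeal to the theory of nonconvex matrix completion.

**Results:** That theorem is false as printed, so it has no proof at its stated strength. Its sampling condition admits instances on which no method meets the guarantee, and its initialization can fail on complete, error-free data. We prove a corrected theorem. We keep the iterations and the step size, but initialize by clustering the rows of the truncated singular value decomposition. We assume independent uniform sampling and an error rate below $3/4$. We also assume that the coverage and the number of variants per read exceed logarithmic thresholds, which depend on the error rate and on the abundance and separation of the haplotypes. The iterates then converge linearly, and the decoded output is exact with probability at least $1-m^{-3}$, where $m$ is the haplotype length.

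**Conclusion:** With these corrections, the published error bound holds with error zero. The proof consists of three short lemmas and relies only on standard concentration inequalities.

**Keywords:** Haplotype assembly, Alternating minimization, Exact recovery

## Background

A $k$-ploid organism carries $k$ haplotypes, each listing the alleles at the single nucleotide polymorphism (SNP) sites of one chromosome copy. A sequencing read reports a few of these alleles, possibly with errors, and does not say which copy it came from. Haplotype assembly asks for the haplotypes given the reads. Hashemi, Zhu and Vikalo [1] wrote this task as a structured tensor factorization and introduced AltHap to solve it.

Theorem 1 of [1] asserts that AltHap recovers the underlying tensor up to an error proportional to the sequencing error rate. The article supports it with an outline based on matrix completion results [2–4], chiefly the coupled perturbation analysis of Sun and Luo [3]. That analysis is long because the factors of a general low-rank matrix are determined only up to an invertible transformation and must be kept incoherent.

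Later guarantees concern other algorithms. Barik and Vikalo [5] treated diploids by smoothed alternating minimization, with fresh samples in each iteration. Zhang and Lin [6] replaced the gradient step by an imputation step and proved convergence to a blockwise minimum. Discrete low-rank matrices can also be recovered by rounding a truncated singular value decomposition (SVD), which is justified by entrywise perturbation theory [7, 8]. Even [9] studied thresholds for clustering Gaussian mixtures with missing entries. The need for logarithmic coverage in haplotype assembly is known from related models [10, 11].

In this paper, we show that Theorem 1 of [1] is false and give a short proof of a corrected version. The correction changes the initialization, adds sampling conditions, and bounds the error rate. The proof rests on one observation: once the reads are correctly assigned, the objective is a quadratic with a *diagonal* Hessian. It therefore suffices to show that misassigned reads barely disturb gradient descent on this quadratic. No matrix completion theorem, singular vector perturbation bound, regularizer or sample splitting is needed.

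The closest arguments are the analyses of Lloyd's algorithm for complete data by Kumar and Kannan [12], Awasthi and Sheffet [13], and Lu and Zhou [14]. From them we take the initialization and the idea of counting misassigned points with a spectral norm. The low-rank estimate in Lemma 2 appears in McSherry's work [15]. Applying one spectral bound first to reads and then to sites is the expander mixing argument familiar from decoding [16]. Our contribution is to carry these ideas through missing entries and the adaptive step size of AltHap.

## Methods

### Problem formulation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $J$ for an all-ones matrix. Throughout, $k,n,m\ge2$. We work with unfolded tensors, so a vector $v\in\mathbb R^{4m}$ consists of $m$ fibers in $\mathbb R^4$, one per site. For $V\in\mathbb R^{4m\times k}$, we denote column $a$ by $v_a$, its fiber at site $j$ by $v_{ja}$, and the $4\times k$ block at site $j$ by $V_j$.

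The four nucleotides are encoded by the standard basis of $\mathbb R^4$. The columns of $H\in\{0,1\}^{4m\times k}$ are the haplotypes. Let $\Phi$ be the set of $n\times k$ matrices whose rows are standard basis vectors, and let $U^\circ\in\Phi$ record the origins of the $n$ reads. The matrix to be recovered is
$$M=U^\circ H^\top .$$

The observation model is that of [1]. Read $i$ covers site $j$ with probability $p$, and $A_{ij}\in\{0,1\}$ indicates this event. If $A_{ij}=0$, the observed fiber $r_{ij}$ is zero. Otherwise it is the true letter with probability $1-p_e$ and each other letter with probability $p_e/3$. Different pairs $(i,j)$ are independent.

These fibers form the matrix $R\in\mathbb R^{n\times4m}$. The operator $\mathcal P_\Omega$ sets unobserved fibers to zero. As in [1], $C_{\rm seq}=np$ and $C_{\rm snp}=mp$.

Let $I_a$ be the set of reads from haplotype $a$, and let $n_a=|I_a|$. Let $\delta m$ be the smallest number of sites at which two haplotypes differ. Put
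$$\beta=\min_a\frac{n_a}{n},\qquad \theta=1-\frac{4p_e}{3},\qquad \gamma=\theta^2\delta,\qquad L=\log(nm).$$

The minimum error correction (MEC) score of a set of haplotypes is the least number of observed letters that must be changed to make every read agree with one of them. The correct phasing rate (CPR) is the fraction of correct haplotype letters under the best matching to the true haplotypes.

### The AltHap algorithm

AltHap seeks to minimize $\frac12\|\mathcal P_\Omega(R-UV^\top)\|^2$ over $U\in\Phi$ and $V\in[0,1]^{4m\times k}$. For a vector $v$ with fibers $v^{(j)}$, define the cost
$$\ell_i(v)=\sum_jA_{ij}\|r_{ij}-v^{(j)}\|^2 .$$

Fix $C\in(0,2)$. One iteration starts from $V$ and assigns each read $i$ to a column minimizing $\ell_i(v_a)$, with ties broken arbitrarily. With $U\in\Phi$ the resulting assignment, it then computes
$$G=\mathcal P_\Omega(UV^\top-R)^\top U,\qquad \alpha=\frac{C\|G\|^2}{\|\mathcal P_\Omega(UG^\top)\|^2},\qquad V^+=\Pi(V-\alpha G). \tag{1}$$
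Here $\Pi$ clips each entry to $[0,1]$, and $\alpha G$ means zero when $G=0$. These are the rules (9)–(11) of [1]. Iteration $t$ maps $V^{(t-1)}$ to $(U^{(t)},V^{(t)})$. To *decode* is to replace each fiber by the letter at which it is largest.

The initialization printed in [1] is $V^{(0)}=Y\Sigma^{1/2}$, where $X\Sigma Y^\top=\mathrm{SVD}_k(R)$ is the rank-$k$ truncated SVD. Scaled singular vectors need not resemble haplotypes, so we add a clustering step. Fix a constant $\Gamma\ge1$.

> **Algorithm 1** AltHap with clustered initialization
>
> 1. Let $\hat p=\frac1{nm}\sum_{i,j}A_{ij}$ and $Z=\hat p^{-1}\,\mathrm{SVD}_k(R)$, with $Z=0$ if $\hat p=0$.
> 2. Find $\tilde U\in\Phi$ and $\tilde V\in\mathbb R^{4m\times k}$ for which $\|Z-\tilde U\tilde V^\top\|$ is at most $\Gamma$ times its minimum. Set $V^{(0)}=\Pi(\tilde V)$.
> 3. Perform $T$ iterations of (1).
> 4. Return $U^*=U^{(T)}$ and the decoding $V^*$ of $V^{(T)}$.

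Step 2 is approximate $k$-means clustering of the rows of $Z$. Local search achieves a constant $\Gamma$ in polynomial time [17].

### Convergence analysis of AltHap

**Definition 1** *A rank-$k$ matrix is $\mu$-incoherent, where $\mu\ge1$, if each of its two $k$-column singular vector matrices has squared row norms at most $\mu k$ divided by its number of rows. Its condition number is $\kappa=\sigma_1/\sigma_k$.*

Theorem 1 of [1] claims that there are numerical constants $C_0,C_1>0$ such that, for $\mu$-incoherent $M$, the condition
$$C_{\rm snp}>\max\left\{C_0\sqrt[3]{\mu^4k^{14}\kappa^{12}C_{\rm seq}},\ \frac{p_ek^2\kappa^6}{2C_1}\right\} \tag{2}$$
implies, with probability at least $1-m^{-3}$, that the output of AltHap satisfies
$$\|M-U^*V^{*\top}\|^2\le\frac{C_1\kappa^4p_ekm}{2C_{\rm snp}} . \tag{3}$$
Counterexamples are given under Results and discussion. The corrected statement is as follows.

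**Theorem 1** *There is a constant $K\ge1$, depending only on $C$ and $\Gamma$, with the following property. Suppose that $p_e<3/4$ and*
$$\theta^2\min\{\beta C_{\rm seq},\ \delta C_{\rm snp}\}\ge KL, \tag{4}$$
$$\beta^2\gamma^2\min\{C_{\rm seq},\ C_{\rm snp}\}\ge K . \tag{5}$$
*Let $\tau=C(2-C)\beta/32$. On an event $\mathcal E$ of probability at least $1-m^{-3}$, for every $T\ge1+L/\tau$, Algorithm 1 returns $(U^*,V^*)=(U^\circ,H)$ up to a common permutation of columns. In particular, $U^*V^{*\top}=M$.*

The proof compares the iterates with the matrix $Q$ of allele frequencies that one would compute if the origins of the reads were known:
$$N_{ja}=\sum_{i\in I_a}A_{ij},\qquad q_{ja}=\frac1{N_{ja}}\sum_{i\in I_a}r_{ij}. \tag{6}$$
Lemma 1 shows that every read prefers its own column of $Q$ by a margin. Lemma 2 places $V^{(0)}$ near $Q$. Lemma 3 shows that each iteration contracts the distance to $Q$. The last two lemmas are deterministic, so the dependence of the iterates on the data causes no difficulty. Additional file 1, included below, contains the complete proofs of all statements in this section.

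In the parameters of [1], Theorem 1 takes the following form.

**Corollary 1** *Let $M$ have rank $k$, incoherence $\mu$ and condition number $\kappa$. Let $p_e\le1/2$ and $C_0=324K$. Suppose that*
$$C_{\rm seq}\ge C_0\mu kL,\qquad C_{\rm snp}\ge C_0\kappa^2L,\qquad \min\{C_{\rm seq},C_{\rm snp}\}\ge C_0\mu^2k^2\kappa^4 . \tag{7}$$
*Then the conclusion of Theorem 1 holds, and hence so does (3) for every $C_1>0$. If $n\ge m$, the third condition in (7) follows from (2).*

**Remark 1** For a fixed error rate and $p\le1/2$, condition (4) is necessary up to a constant in the range allowed by (2), in the sense explained after Proposition 1. We do not claim that (5) is necessary. It follows from (4) as soon as $L\ge(\beta\gamma)^{-2}$.

The next result implies the MEC and CPR bounds in Theorem 2 of [1], under the corrected hypotheses and with expectations conditioned on $\mathcal E$. It also bounds the error before decoding.

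**Theorem 2** *Under the conditions of Theorem 1, and for $T\ge 1+L/\tau$, the output has $\mathrm{CPR}=1$ on $\mathcal E$, and*
$$\mathbb E[\mathrm{MEC}\mid\mathcal E]\le2p_eC_{\rm seq}m .$$
*On $\mathcal E$, the undecoded iterates converge linearly to $Q$, up to the same permutation, and*
$$\mathbb E\big[\|M-U^\circ Q^\top\|^2\mid\mathcal E\big]\le\frac83p_e^2nm+\frac{8p_ekm^2}{C_{\rm snp}} . \tag{8}$$

**Remark 2** Before decoding, each allele frequency has a bias of order $p_e$. This accounts for the first term of (8), and Proposition 3 shows that it cannot be dropped.

## Results and discussion

We now show why the published theorem needs correction. The examples concern the statement and pseudocode in [1], and do not bear on its software or experiments. Let $C_0,C_1>0$ be arbitrary.

All three examples are diploid, with $n/2$ reads from each haplotype. Put $x=(h_1+h_2)/2$ and $y=(h_1-h_2)/2$. Then $M=\mathbf 1x^\top+sy^\top$, where $s\in\{\pm1\}^n$ is orthogonal to $\mathbf 1$, and
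$$x\perp y,\qquad\|x\|^2=(1-\delta/2)m,\qquad\|y\|^2=\delta m/2 .$$
The singular values are thus $\sqrt n\|x\|$ and $\sqrt n\|y\|$, and $\kappa^2=2/\delta-1$. The left singular vector matrix has squared row norms $2/n$, and the right one has squared row norms at most $2/(\delta m)$. So we may take $\mu=4/\delta$.

### Insufficient coverage

Suppose that two candidates for $M$ differ in exactly $d\ge1$ fibers. With probability $(1-p)^d$ none of these is observed, and on that event the data have the same law under both candidates. Hence every estimator fails to return the exact matrix, for at least one candidate, with probability at least
$$\tfrac12(1-p)^d. \tag{9}$$

**Proposition 1** *No estimator satisfies (3) with probability at least $1-m^{-3}$ on all instances satisfying (2).*

*Proof.* Take $p_e=0$, $\delta=1$, $n=m$ and $p=b/m$. Then $C_{\rm seq}=C_{\rm snp}=b$, so (2) holds for a large constant $b$, and (3) demands exact recovery. Exchanging the letters of the two haplotypes at one site gives another such instance, which differs in $n$ fibers. The bound (9) tends to $e^{-b}/2$, so it exceeds $m^{-3}$ for large $m$. ∎

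More generally, changing one letter of the rarest haplotype changes $\beta n$ fibers. Moving one read between the two closest haplotypes changes $\delta m$ fibers. For $p\le1/2$ we have $1-p\ge e^{-2p}$. By (9), exact recovery with probability $1-m^{-3}$ on an instance and on these two neighbors therefore requires
$$\min\{\beta C_{\rm seq},\delta C_{\rm snp}\}\ge\log m .$$
Condition (2) with $C_0\ge1$ forces $n<m^3$, and so $L\le4\log m$. This justifies Remark 1.

### The printed initialization

**Proposition 2** *For every $C\in(0,2)$ there are $\delta>0$ and arbitrarily large instances with $p=1$ and $p_e=0$, satisfying (2), (4) and (5), on which the iterations started from $V^{(0)}=Y\Sigma^{1/2}$ have squared error at least $\delta nm/2$ for every $T\ge1$. This holds with or without decoding, and for all choices of signs in the SVD.*

*Proof.* Choose $\delta$ with $1/\delta$ an integer and $\omega:=\delta^{1/4}\le(1-|1-C|)/4$. Let $m$ be a large multiple of $4/\delta$, and let $n=(1-\delta/2)m=\|x\|^2$. Conditions (2), (4) and (5) hold for large $m$.

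Here $R=M$, and its two singular values are distinct. Thus $V^{(0)}=(\pm x,\ z)$, where $\|z\|^2=\|x\|\|y\|$. Both $y$ and $z$ have norm at most $\omega\sqrt m$, and every read has norm $\sqrt m$.

Suppose that the first column is $x$. Every read is within $\omega\sqrt m$ of $x$, and at least $(1-\omega)\sqrt m$ from both $z$ and $\Pi(z)$. So all reads choose the first column and $G=0$. This repeats forever.

Suppose that the first column is $-x$. Its distance from each read is at least $2\|x\|\ge\sqrt{2m}>(1+\omega)\sqrt m$, so all reads choose the second column. The first column is then clipped to zero, at distance $\sqrt m$ from every read.

As long as all reads choose the second column $v$, we have $\alpha=C/n$ unless $G=0$, and hence $\|v^+-x\|\le|1-C|\,\|v-x\|$. After each such step, the distance from the second column to any read is at most
$$\big(|1-C|(1+\omega)+\omega\big)\sqrt m<\sqrt m .$$
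By induction, all reads choose the second column forever.

In both cases all rows of the reconstruction are equal. Its squared error is therefore at least $n\|y\|^2=\delta nm/2$. ∎

### The output before decoding

**Proposition 3** *Fix $p_e\in(0,1/2]$. There are arbitrarily large instances satisfying (2), (4) and (5) on which the right side of (3) equals $C_1p_e$, while with probability tending to one every fixed point $(U,V)$ of (1) has $\|M-UV^\top\|^2\ge p_e^2nm/16$.*

*Proof.* Take $p=1$, $\delta=1$ and $n=m$ large, with haplotypes that use only the first two letters. At a fixed point, every column of $V$ that receives reads equals their mean, since otherwise (1) would move it. So $UV^\top$ and $R$ have equal column sums.

With probability tending to one, the third letter is observed at least $p_enm/4$ times. The $nm$ entries of $UV^\top$ belonging to that letter then sum to at least $p_enm/4$, while those of $M$ vanish. The Cauchy–Schwarz inequality finishes the proof. ∎

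## Conclusion

The recovery theorem of [1] does not hold as printed. Its conclusion does hold, with zero error after decoding, when the initialization includes a clustering step, $p_e<3/4$, and the sampling conditions (4) and (5) are met. The proof treats AltHap as slightly perturbed gradient descent on a diagonal quadratic. We leave open how far (5) can be weakened, and whether the argument extends to reads that cover contiguous sites.

## Additional file 1: Proofs

### Preliminaries

Besides the scalar inequalities of Chernoff, Hoeffding and Bernstein, we use one standard bound [18, Corollary 3.12 and Remark 3.13]. Let $X$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, centered and at most $1$ in absolute value. If the variances in each row sum to at most $\nu$, then for a universal $c>0$ and all $t\ge0$,
$$\mathbb P\{\|X\|_{\rm op}\ge4\sqrt\nu+t\}\le d\,e^{-ct^2}. \tag{10}$$

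Let $W=\theta H+(p_e/3)J$. The fiber $w_{ja}$ is the mean of a letter observed at site $j$ in a read from $I_a$. Such a letter has mean squared distance $\sigma^2=2p_e-\frac43p_e^2\le1$ from $w_{ja}$. Moreover,
$$\mathbb ER=pU^\circ W^\top,\qquad\|w_a-w_b\|^2\ge2\gamma m\quad(a\ne b). \tag{11}$$
We complete (6) by setting $q_{ja}=w_{ja}$ when $N_{ja}=0$.

Let $N$ be the operator that multiplies fiber $(j,a)$ by $N_{ja}$, and write $\|V\|_N^2=\langle V,NV\rangle$. Set
$$\lambda=20\sqrt{p(n+m)},\qquad\rho=\frac{\gamma\sqrt m}{12},\qquad\varepsilon=\frac{800}{K}.$$
Condition (5) gives
$$\lambda^2=400p^2nm\Big(\frac1{C_{\rm seq}}+\frac1{C_{\rm snp}}\Big)\le\varepsilon\beta^2\gamma^2p^2nm . \tag{12}$$
Throughout, we assume the hypotheses of Theorem 1 and take $K$ large, so that $\varepsilon$ is small in terms of $C$ and $\Gamma$. Note that $\gamma\le\theta\le1$ and $k\beta\le1$.

### Properties of the data

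**Lemma 1** *The event $\mathcal E$ on which the following statements hold has probability at least $1-m^{-3}$.*

*(a) $\|R-\mathbb ER\|_{\rm op}\le\lambda$ and $\|A-pJ\|_{\rm op}\le\lambda$.*

*(b) $pn_a/2\le N_{ja}\le2pn_a$ for all $j,a$, and every entry of $Q-W$ has absolute value at most $\theta/4$.*

*(c) $\ell_i(q_b)-\ell_i(q_a)\ge p\gamma m$ whenever $i\in I_a$ and $b\ne a$.*

*Proof.* (a) Split $R-\mathbb ER$ into four $n\times m$ matrices, one per letter. Their sum is $A-pJ$. Each of them, say $F$, has independent centered entries of absolute value at most $1$ and variance at most $p$. Apply (10) to $\left(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right)$ with $\nu=t^2=p(n+m)\ge KL$. This gives $\|F\|_{\rm op}\le\lambda/4$ except with probability $(n+m)e^{-cKL}$. Both bounds follow from the triangle inequality.

(b) By Chernoff's inequality and (4), the bounds on a given $N_{ja}$ fail with probability at most $2e^{-pn_a/8}\le2e^{-KL/8}$. Condition on an $A$ for which they hold. By Hoeffding's inequality, a given entry of $q_{ja}-w_{ja}$ exceeds $\theta/4$ in absolute value with probability at most $2e^{-\theta^2N_{ja}/8}\le2e^{-KL/16}$.

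(c) Fix $i\in I_a$ and $b\ne a$, and let $D=\|w_a-w_b\|^2$. The difference in question is $\sum_jX_j$, where
$$X_j=A_{ij}\big(\|r_{ij}-q_{jb}\|^2-\|r_{ij}-q_{ja}\|^2\big).$$
The $X_j$ are independent, because each involves only the data at site $j$. When $A_{ij}=1$, the three fibers lie in the probability simplex, which has diameter $\sqrt2$. Hence $|X_j|\le2$ and $X_j^2\le8A_{ij}\|q_{ja}-q_{jb}\|^2$.

Condition on $A$, with $A_{ij}=1$. Then $q_{jb}$ has mean $w_{jb}$ and is independent of $r_{ij}$ and $q_{ja}$, while $q_{ja}$ is the mean of a sample containing $r_{ij}$. Therefore
$$\begin{aligned}
\mathbb E[\|r_{ij}-q_{jb}\|^2\mid A]&\ge\sigma^2+\|w_{ja}-w_{jb}\|^2,\\
\mathbb E[\|r_{ij}-q_{ja}\|^2\mid A]&=\sigma^2(1-1/N_{ja}),\\
\mathbb E[\|q_{ja}-q_{jb}\|^2\mid A]&\le\|w_{ja}-w_{jb}\|^2+\frac1{N_{ja}}+\frac2{1+N_{jb}} .
\end{aligned}$$
The first two lines give $\sum_j\mathbb EX_j\ge pD$.

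Given $A_{ij}=1$, the count $N_{ja}$ has the law of $1+\mathrm{Bin}(n_a-1,p)$. Also,
$$\mathbb E\frac1{1+\mathrm{Bin}(d,p)}=\frac{1-(1-p)^{d+1}}{(d+1)p}\le\frac1{(d+1)p}.$$
So the third line, with (5) and (11), gives
$$\sum_j\mathbb EX_j^2\le8p\Big(D+\frac{3m}{\beta C_{\rm seq}}\Big)\le16pD .$$
By Bernstein's inequality,
$$\mathbb P\Big\{\sum_jX_j<\frac{pD}2\Big\}\le\exp\Big(-\frac{(pD/2)^2}{32pD+4pD/3}\Big)\le e^{-pD/134}.$$
Here $pD/2\ge p\gamma m\ge KL$, by (11) and (4).

Since $k\le n$, the failure probabilities in (a)–(c) sum to $O((nm)^2e^{-c'KL})$ for a universal $c'>0$. This is at most $m^{-3}$ for large $K$. ∎

The next two lemmas are deterministic consequences of $\mathcal E$.

### The starting point

**Lemma 2** *On $\mathcal E$, after a permutation of the columns of $V^{(0)}$,*
$$\|V^{(0)}-Q\|_N^2\le\tfrac12\beta pn\rho^2 .$$

*Proof.* By (a) and (12), $|\hat p-p|\le\lambda/\sqrt{nm}\le p/2$. Since $\|U^\circ W^\top\|\le\sqrt{nm}$, it follows that $\|R-\hat pU^\circ W^\top\|_{\rm op}\le2\lambda$.

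The matrix $\hat pU^\circ W^\top$ has rank at most $k$, so also $\|R-\mathrm{SVD}_k(R)\|_{\rm op}\le2\lambda$. Thus $Z-U^\circ W^\top$ has spectral norm at most $8\lambda/p$ and rank at most $2k$. Hence
$$\|Z-U^\circ W^\top\|^2\le\xi^2:=\frac{128k\lambda^2}{p^2}\le128\varepsilon\beta\gamma^2nm .$$

Step 2 of Algorithm 1 now gives $\|\tilde U\tilde V^\top-U^\circ W^\top\|\le(\Gamma+1)\xi$. If $\tilde v_{\pi(a)}$ is a column of $\tilde V$ nearest to $w_a$, then
$$\sum_an_a\|\tilde v_{\pi(a)}-w_a\|^2\le(\Gamma+1)^2\xi^2 .$$
For small $\varepsilon$ this forces $\|\tilde v_{\pi(a)}-w_a\|^2<\gamma m/2$ for each $a$. By (11), $\pi$ is injective, and we relabel so that it is the identity. Clipping moves no entry away from $W$, so (b) gives
$$\|V^{(0)}-W\|_N^2\le2p(\Gamma+1)^2\xi^2 .$$

To compare $W$ with $Q$, write
$$N_{ja}(q_{ja}-w_{ja})=\sum_{i\in I_a}(r_{ij}-pw_{ja})-w_{ja}\sum_{i\in I_a}(A_{ij}-p).$$
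By (a), these fibers, stacked over $j$, have norm at most $2\lambda\sqrt{n_a}$. With (b), this gives $\|Q-W\|_N^2\le8k\lambda^2/p\le p\xi^2$.

Altogether $\|V^{(0)}-Q\|_N^2\le(2\Gamma+3)^2p\xi^2$, which is at most $\frac12\beta pn\rho^2$ for small $\varepsilon$. ∎

### One iteration

**Lemma 3** *On $\mathcal E$, let $V\in[0,1]^{4m\times k}$ be any matrix with $\|V-Q\|\le\rho$. Let $S$ be the set of reads misassigned by the iteration started at $V$. Then*
$$|S|\le n\frac{\|V-Q\|^2}{\rho^2},\qquad\|V^+-Q\|_N^2\le(1-\tau)\|V-Q\|_N^2 .$$

*Proof.* Put $\Delta=V-Q$ and $z_j=\|\Delta_j\|$, so that $\|z\|=\|\Delta\|$. We use repeatedly that $[0,1]^4$ has diameter $2$ and that $N_{ja}\ge\beta pn/2$.

*Few reads are misassigned.* Replacing $q_{ja}$ by $v_{ja}$ changes its squared distance from $r_{ij}$ by at most $4\|v_{ja}-q_{ja}\|$. If $i\in I_a$ is assigned to $b\ne a$, then (c) gives
$$p\gamma m\le4\sum_jA_{ij}\big(\|v_{ja}-q_{ja}\|+\|v_{jb}-q_{jb}\|\big)\le6(Az)_i .$$
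On the other hand, $(pJz)_i\le p\rho\sqrt m=p\gamma m/12$. So $((A-pJ)z)_i\ge p\rho\sqrt m$ for every $i\in S$, and (a) yields
$$p\rho\sqrt{m|S|}\le\lambda\|\Delta\| . \tag{13}$$
Since $\lambda^2\le p^2nm$, this proves the bound on $|S|$. It also gives $p\sqrt{m|S|}\le\lambda$.

Let $y=A^\top\mathbf 1_S$, so that $y_j$ counts the misassigned reads covering site $j$. By (a), (13) and (12),
$$\|y\|\le p\sqrt m\,|S|+\lambda\sqrt{|S|}\le2\lambda\sqrt{|S|}\le\frac{24\lambda^2}{p\gamma m}\|\Delta\|\le48\varepsilon\beta\|N\Delta\| . \tag{14}$$

*They barely affect the gradient and the step size.* The fibers of the gradient are
$$g_{ja}=\sum_iA_{ij}U_{ia}(v_{ja}-r_{ij}).$$
For $U=U^\circ$ this would give $G=N\Delta$. Each misassigned read covering site $j$ alters two fibers of $G_j$, each by a vector of norm at most $2$. Hence $\|G-N\Delta\|\le3\|y\|$, which by (14) is at most $\frac12\|N\Delta\|$ for small $\varepsilon$. With $\eta=768\varepsilon$, we obtain in turn
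$$\|N\Delta\|\le2\|G\|,\qquad\|y\|\le96\varepsilon\beta\|G\|,\qquad\|G-N\Delta\|\le\eta\|G\| . \tag{15}$$
If $G=0$, then $\Delta=0$ and there is nothing more to prove. Assume that $G\ne0$.

The denominator of $\alpha$ is $B=\sum_{j,a}N'_{ja}\|g_{ja}\|^2$, where $N'_{ja}=\sum_iA_{ij}U_{ia}\ge N_{ja}-y_j$. By (b), at most $2pn$ reads cover any site. So $B\le2pn\|G\|^2$ and $\|G_j\|\le4pn$. By (15),
$$\|G\|_N^2-B\le\sum_jy_j\|G_j\|^2\le4pn\|y\|\|G\|\le\eta\|G\|_N^2 .$$
Consequently
$$\alpha\ge\frac C{2pn},\qquad\alpha\|G\|_N^2\le\frac C{1-\eta}\|G\|^2 . \tag{16}$$

*The step contracts.* Clipping moves no entry away from $Q$. By (15) and (16),
$$\begin{aligned}
\|V^+-Q\|_N^2&\le\|\Delta\|_N^2-2\alpha\langle N\Delta,G\rangle+\alpha^2\|G\|_N^2\\
&\le\|\Delta\|_N^2-\alpha\|G\|^2\Big(2-2\eta-\frac C{1-\eta}\Big).
\end{aligned}$$
For small $\varepsilon$ the last bracket is at least $(2-C)/2$. Finally,
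$$\alpha\|G\|^2\ge\frac C{2pn}\cdot\frac{\|N\Delta\|^2}4\ge\frac{C\beta}{16}\|\Delta\|_N^2 .$$
The decrease is therefore at least $\tau\|\Delta\|_N^2$. ∎

### Proof of Theorem 1

Work on $\mathcal E$, with the columns ordered as in Lemma 2. By (b), $\|\cdot\|_N^2\ge\frac12\beta pn\|\cdot\|^2$. Lemmas 2 and 3 therefore give, by induction on $t$,
$$\|V^{(t)}-Q\|^2\le\frac2{\beta pn}\|V^{(t)}-Q\|_N^2\le(1-\tau)^t\rho^2 . \tag{17}$$

Let $t\ge L/\tau$. The right side of (17) is then at most $\rho^2/(nm)$. By Lemma 3, the next iteration misassigns at most $1/m<1$ reads, so $U^{(t+1)}=U^\circ$.

Also, every entry of $V^{(t)}$ is within $\rho/\sqrt{nm}\le\theta/12$ of the corresponding entry of $Q$. By (b), it is within $\theta/3$ of that of $W$. In each fiber of $W$, the coordinate of the true letter exceeds the others by $\theta$. Hence $V^{(t)}$ decodes to $H$. ∎

### Proof of Corollary 1

Since $M$ has rank $k$, its column space is that of $U^\circ$. The row of its left singular vector matrix indexed by $i\in I_a$ thus has squared norm $1/n_a$. Incoherence gives $\beta\ge1/(\mu k)$.

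The entries of $M$ sum to $nm$, so $\sigma_1\ge\sqrt{nm}/2$. For $a\ne b$, the vector $u=\mathbf 1_{I_a}/n_a-\mathbf 1_{I_b}/n_b$ lies in the column space of $M$, and $\|u\|^2=1/n_a+1/n_b\ge4/n$. Therefore
$$\|h_a-h_b\|^2=\|M^\top u\|^2\ge\frac{4\sigma_k^2}n\ge\frac m{\kappa^2},$$
which gives $\delta\ge1/(2\kappa^2)$. Since $\theta\ge1/3$, the conditions (7) imply (4) and (5).

If $n\ge m$, then $C_{\rm seq}\ge C_{\rm snp}$, and (2) gives $C_{\rm snp}^2>C_0^3\mu^4k^{14}\kappa^{12}$. This implies the third condition in (7). ∎

### Proof of Theorem 2

On $\mathcal E$ the decoded haplotypes are the true ones. So $\mathrm{CPR}=1$, and the MEC score is at most the number of sequencing errors, whose mean is $p_eC_{\rm seq}m$. Since $\mathbb P(\mathcal E)\ge1/2$, conditioning on $\mathcal E$ at most doubles the mean of a nonnegative variable. This proves the MEC bound.

Linear convergence is (17). For any $A$ satisfying the count bounds in (b), splitting into bias and variance gives
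$$\mathbb E\big[\|M-U^\circ Q^\top\|^2\mid A\big]=\sum_{j,a}n_a\Big(\frac43p_e^2+\frac{\sigma^2}{N_{ja}}\Big)\le\frac43p_e^2nm+\frac{4p_ekm}p .$$
These count bounds hold on $\mathcal E$. Averaging over such $A$ and dividing by $\mathbb P(\mathcal E)\ge1/2$ proves (8). ∎

## Abbreviations

CPR: Correct phasing rate; MEC: Minimum error correction; SNP: Single nucleotide polymorphism; SVD: Singular value decomposition
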